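# The Limit of Improvement by Scalar Shrinkage in Estimation of a Normal Mean Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

An estimator of an $m\times p$ normal mean matrix can often be improved by subtracting a scalar multiple of the observation matrix. This paper asks when one such step exhausts the improvement that the unbiased risk estimate can detect. That is, the step should lower the risk estimate and produce an estimator that is quasi-admissible among equivariant estimators with bounded shrinkage functions. Let $p\ge2$ and $m\ge p+2$. With known covariance, one step suffices for the maximum likelihood, Efron-Morris and Stein estimators. With a covariance matrix estimated on $n\ge p$ degrees of freedom, the usual modified estimators are never quasi-admissible. The Efron-Morris estimator has a regular scalar modification of the required kind if and only if $n\ge 2p^2-p-3$, and exact thresholds are also found for the other two estimators. The proofs rest on an exact correspondence between known and unknown covariance. Finally, for $m>2p$ and $n\ge(p+1)(6p-1)$, a hierarchical Bayes modification dominates the Efron-Morris estimator and is admissible, in exact risk, among regular scale-free equivariant estimators.

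*Key words and phrases:* Differential inequality, Efron-Morris estimator, empirical Bayes estimator, minimaxity, quasi-admissibility, scalar shrinkage, unbiased risk estimate.

## 1 Introduction

Efron and Morris (1976) found that their matricial shrinkage estimator is improved by an additional scalar shrinkage term. Konno (1991, 1992) carried this over to an unknown covariance matrix, and Tsukuma and Kubokawa (2005) developed it into a general method. More recently, Yuasa and Kubokawa (2023) combined the two kinds of shrinkage with random weights, and Matsuda, Komaki and Strawderman (2023) applied the modification to priors when the covariance is known. These works give sufficient conditions for improvement. Our subject is whether anything is left to improve afterwards.

Let $X\sim\mathcal N_{m\times p}(\Theta,I_m\otimes\Sigma)$ and $S\sim\mathcal W_p(n,\Sigma)$ be independent, and let the loss be $\mathrm{tr}\,(\widehat\Theta-\Theta)\Sigma^{-1}(\widehat\Theta-\Theta)^t$. We assume throughout that $n\ge p\ge2$ and $m\ge p+2$, and write
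$$N=n+m,\qquad q=m-p-1,\qquad k_i=n-p+2i+1,\qquad \nu=k_1 .$$
Choose $Q$ with $Q^tSQ=I_p$ and $Q^tX^tXQ=F=\mathrm{diag}(f_1,\dots,f_p)$. We regard $F$ as a point of $\mathcal D=\{f_1>\dots>f_p>0\}$ and put $T=\mathrm{tr}\,F$, $x_i=f_i/T$ and $\partial_i=\partial/\partial f_i$. A shrinkage function $\phi=(\phi_1,\dots,\phi_p)$ on $\mathcal D$ is identified with the equivariant estimator
$$X\{I_p-Q\,\mathrm{diag}(\phi_1/f_1,\dots,\phi_p/f_p)\,Q^{-1}\}.\tag{1.1}$$
We call $\phi$ *regular* if it is $C^1$, all $\phi_i$ and $f_j\partial_j\phi_i$ are bounded, and $\inf(1+\phi_i)>0$. We call it *scale-free* if $\phi(tF)=\phi(F)$ for $t>0$.

The maximum likelihood, Efron-Morris and Stein estimators have $\phi_i=0$, $\phi_i=q/k_p$ and $\phi_i=(m+p-2i-1)/k_i$, respectively. A *scalar modification* of $\widehat\Theta$ is an estimator $\widehat\Theta-s(F)X$ with $s$ real-valued. The modified estimators of Tsukuma and Kubokawa (2005) use $s=\beta/T$. They are regular and scale-free.

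Operations on vectors are componentwise. With $V=\prod_{i<j}(f_i-f_j)$, define
$$\mathrm{div}\,h=\sum_i\partial_ih_i+\sum_{i<j}\frac{h_i-h_j}{f_i-f_j}=\frac1V\sum_i\partial_i(Vh_i).$$
The unbiased risk estimate of Konno (1992), stated as Lemma 3.3 in Tsukuma and Kubokawa (2005), then reads
$$\widehat R(\phi)=mp+\sum_i\frac{(N-q)\phi_i^2-2q\phi_i}{f_i}-2\,\mathrm{div}\{(1+\phi)^2\}.\tag{1.2}$$
It applies to every regular $\phi$. Indeed, its terms are bounded by a multiple of the integrable function $\sum_i f_i^{-1}+\sum_{i<j}(f_i-f_j)^{-1}$, and the density of $F$ vanishes on the boundary of $\mathcal D$.

We say that $\phi'$ *$\widehat R$-dominates* $\phi$ if $\widehat R(\phi')\le\widehat R(\phi)$ almost everywhere, with strict inequality on a set of positive measure. For regular estimators this implies a strictly smaller risk at every $(\Theta,\Sigma)$. We call $\phi$ *quasi-admissible* if no bounded, locally Lipschitz $\phi'$ $\widehat R$-dominates it. Optimality of this type was studied by Moore and Brook (1978) and Brown (1988). The closest result is that of Maruyama and Strawderman (2017), who found a sharp boundary for a mean vector with unknown scale, which is the case $p=1$.

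We consider three questions.

(a) Are the modified estimators quasi-admissible?

(b) If not, can another scalar $s(F)$ give an estimator which $\widehat R$-dominates the original one and is quasi-admissible?

(c) Is there a modification which cannot be improved, in exact risk, within the regular scale-free class?

Section 2 introduces two new estimators. Section 3 reduces quasi-admissibility to the case of known covariance and answers (a) negatively. Section 4 contains the main result, a necessary and sufficient condition in (b) for regular modifications of the three estimators above. For the Efron-Morris estimator the condition is $n\ge2p^2-p-3$, while for the Stein estimator $n\ge6p-7$ suffices. Section 5 answers (c) affirmatively for the Efron-Morris estimator when $m>2p$ and $n\ge(p+1)(6p-1)$.

Quasi-admissibility describes the reach of the unbiased risk estimate and does not imply admissibility. For example, it does not exclude improvement by a positive-part rule. Statements about $\widehat R$ extend to $p\ge m+2\ge4$ under the usual replacement of $(n,m,p)$ by $(n+m-p,p,m)$. Below, $C$ denotes a constant which does not depend on $F$ and may change from line to line.

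## 2 Empirical and hierarchical Bayes estimators

Tsukuma and Kubokawa (2005, Section 2.1) write the marginal precision matrix of a row of $X$ as $\lambda\Sigma^{-1}$ plus a positive definite matrix, and give $\Sigma^{-1}$ a multivariate $F$ prior. Estimating the latter matrix leads to
$$\widehat\Theta^{EM}-(N/k_p)\lambda X,\tag{2.1}$$
where $\widehat\Theta^{EM}$ is the Efron-Morris estimator. They obtain $\hat\lambda\propto1/T$ from a first order approximation to the marginal likelihood. We dispense with this approximation.

Put $K=(n+p+1)/2$ and $H=(p^2+p-2)/2$. When the exponent $d$ of their prior is zero, the marginal likelihood is proportional to $\lambda^{H+1}|I_p+\lambda F|^{-K}$. The hyperprior $\lambda^{-2}d\lambda$ gives the posterior distribution
$$\pi(d\lambda\mid F)\propto\lambda^{H}|I_p+\lambda F|^{-K}\,d\lambda/\lambda.\tag{2.2}$$
The posterior mode of $\log\lambda$ is determined by the equation of Pillai trace type
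$$\mathrm{tr}\,\hat\lambda F(I_p+\hat\lambda F)^{-1}=\frac{p^2+p-2}{n+p+1}.\tag{2.3}$$
Let $\widehat\Theta^{EB}$ be (2.1) with this $\hat\lambda$. For $p=2$, for instance,
$$\hat\lambda=8\Big/\Big\{(n-1)T+\sqrt{(n-1)^2T^2+32(n+1)|F|}\Big\}.$$

We may also average over $\lambda$. Let $\widehat\Theta^{HB}$ be the estimator (1.1) with
$$1+\phi_i=\frac{N/k_p}{E[(1+\lambda f_i)^{-1}\mid F]}.\tag{2.4}$$
Both estimators are scale-free, and the first is a scalar modification of $\widehat\Theta^{EM}$.

## 3 A unified criterion for the improvement

### 3.1 Reduction to the case of known covariance

If $\Sigma$ is known, replace $S$ by $\Sigma$ in the definition of $F$ and $Q$. The shrinkage function $c$ then has the unbiased risk estimate (Stein, 1974)
$$\widehat R_0(c)=mp+\sum_i(c_i^2-2qc_i)/f_i-4\,\mathrm{div}\,c .$$
Quasi-admissibility for $\widehat R_0$ is defined as before. For regular $\phi$, put $a=1+\phi$ and define its *companion* by
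$$c_i=N\phi_i/(1+\phi_i).\tag{3.1}$$
The Efron-Morris and Stein estimators have the companions $c_i=q$ and $c_i=m+p-2i-1$, which are exactly their versions for known covariance. Define also
$$L_ch=\mathrm{div}\,h+\sum_iu_ih_i,\qquad u_i=\frac{q-c_i}{2f_i}.$$
The three lemmas of this subsection are proved in Section 3.3.

**Lemma 3.1** *Let $\phi$ be regular with companion $c$, and let $b=1+\phi'$. Then*
$$\widehat R(\phi')-\widehat R(\phi)=\sum_i\frac{N(b_i-a_i)^2}{a_if_i}-2L_c(b^2-a^2),\tag{3.2}$$
$$\widehat R_0(c+h)-\widehat R_0(c)=\sum_i\frac{h_i^2}{f_i}-4L_ch.\tag{3.3}$$
*For any vector function $r$, with $w_i=(m+p-2i-1-c_i)/2$,*
$$T\,L_c(rx)=\sum_i\{(1-x_i+w_i)r_i+f_i\partial_ir_i\}+\sum_{i<j}\frac{f_j(r_i-r_j)}{f_i-f_j}.\tag{3.4}$$
*In particular, $L_cx=(mp-2-\sum_ic_i)/(2T)$. Formulas (3.3) and (3.4) hold for arbitrary $c$.*

The same linear operator thus governs both problems.

**Theorem 3.1** *Let $\phi$ be regular with companion $c$.*

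(1) *$\phi$ is quasi-admissible if and only if $c$ is quasi-admissible for $\widehat R_0$.*

(2) *Let $h\ge0$ be bounded and locally Lipschitz, and let $\kappa=\inf_{i,F}a_i^3/N$. Then $\phi'=(a^2+2\kappa h)^{1/2}-1$ satisfies*
$$\widehat R(\phi')-\widehat R(\phi)\le\kappa\{\widehat R_0(c+h)-\widehat R_0(c)\}.$$

**Proof.** We show that failure of either property in (1) is equivalent to the existence of a bounded, locally Lipschitz $h$ such that
$$\sum_ih_i^2/f_i\le C\,L_ch\ \text{ a.e.},\qquad L_ch>0\ \text{ on a set of positive measure}.\tag{3.5}$$
If $\phi'$ $\widehat R$-dominates $\phi$, then $h=b^2-a^2$ satisfies (3.5) by (3.2), since $|h_i|\le C|b_i-a_i|$. If $c+h$ $\widehat R_0$-dominates $c$, then (3.5) follows from (3.3).

Conversely, assume (3.5) and let $\varepsilon>0$ be small. By (3.3), $c+\varepsilon h$ $\widehat R_0$-dominates $c$. Moreover, $b=(a^2+\varepsilon h)^{1/2}$ satisfies $|b_i-a_i|\le\varepsilon|h_i|/a_i$. Hence (3.2) is at most $(C\varepsilon^2-2\varepsilon)L_ch$, and $b-1$ $\widehat R$-dominates $\phi$.

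For (2), insert $b^2-a^2=2\kappa h$ and $0\le b_i-a_i\le\kappa h_i/a_i$ into (3.2) and compare with (3.3). ∎

**Remark 3.1** Take $\phi=0$ in (2). If $c\ge0$ is regular and $\widehat R_0(c)\le mp$, then $\phi'_i=\sqrt{1+2c_i/(n+m)}-1$ is minimax for unknown $\Sigma$ and every $n\ge p$. This applies, for example, to the Schatten norm estimators in Theorem 1 of Li, Matsuda and Komaki (2024), which were obtained for known covariance.

The next lemmas involve a gradient condition and a trace condition:
$$\partial_j(c_i/f_i)=\partial_i(c_j/f_j)\quad\text{for all }i\ne j,\tag{G}$$
$$\sum_ic_i=mp-2.\tag{T}$$
The roles of gradients and of recurrence in these lemmas follow the ideas of Brown (1971, 1988).

**Lemma 3.2** *Let $\phi$ be regular with companion $c$.*

(1) *Suppose that (G) fails somewhere, or $\sup\sum_ic_i<mp-2$, or $\inf\sum_ic_i>mp-2$. Then $\phi$ is $\widehat R$-dominated by a regular estimator, which can be taken scale-free if $\phi$ is.*

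(2) *If $\phi$ is scale-free and (G) holds, then $\sum_ic_i$ is constant.*

*In particular, every regular, scale-free, quasi-admissible estimator satisfies (T).*

**Lemma 3.3** *Let $c$ be bounded and $C^1$. Assume (G), (T) and $c_i\le m+p-2i-1+Cf_i/f_1$ for $i\ge2$. Then $c$ is quasi-admissible for $\widehat R_0$.*

For known covariance these results settle the matter. Take constants $c_i^0\le m+p-2i-1$ and put $\gamma=mp-2-\sum_ic_i^0$. By Lemma 3.1, the scalar modification $c^0+\gamma x$ lowers $\widehat R_0$ by $\gamma^2/T$. By Lemma 3.3, it is quasi-admissible.

### 3.2 Further improvement on the modified estimators

For unknown covariance the conclusion is different. To treat our three estimators together, let $\widehat\Theta^D$ have constant coefficients $\phi_i=\alpha_i-1$, where
$$\alpha_1\ge\dots\ge\alpha_p\ge1,\qquad k_i\alpha_i\le N,\tag{3.6}$$
and put
$$B=\sum_{i=1}^p(N-k_i\alpha_i)+2\sum_{i=2}^p\alpha_i>0 .$$
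For each of the three, Tsukuma and Kubokawa (2005) obtain domination by $\widehat\Theta^D-(\beta/T)X$ for $0<\beta\le2B/\nu$, and they use $\beta=B/\nu$. They also modify the Dey and Haff estimators, for which $\phi_i$ is a positive multiple of $f_i^2/\mathrm{tr}\,F^2$ and of $f_i/(f_i+\delta/\mathrm{tr}\,F^{-1})$, $\delta>0$, respectively.

**Theorem 3.2**

(1) *Let $\widehat\Theta$ be $\widehat\Theta^D$, the Dey estimator or the Haff estimator. For every $\beta>0$, the estimator $\widehat\Theta-(\beta/T)X$ is $\widehat R$-dominated by a regular scale-free estimator.*

(2) *Let $\widehat\Theta^M=\widehat\Theta^D-(\beta/T)X$ with $\beta=B/\nu$, and put $\varepsilon=2\beta/\{1+p\alpha_1+\beta(n+p+3)/2\}$. For each sufficiently small $\eta>0$ there is $\kappa>0$ such that the risk of*
$$\widehat\Theta^M-\frac{\eta(1+\varepsilon)}{T}X+\frac{\eta\varepsilon}{T^2}XS^{-1}X^tX$$
*is everywhere smaller than that of $\widehat\Theta^M$ by at least $\kappa/(1+\mathrm{tr}\,\Theta\Sigma^{-1}\Theta^t)$.*

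**Proof.** (1) For the modified estimator, $\sum_i(1+\phi_i)^{-1}$ is a rational function of $(f_1,\dots,f_p)$ which is positive on $\mathcal D$. At a generic point of the hyperplane $T=0$, the unmodified shrinkage function is finite and every $\beta f_i/T$ has a pole. The rational function therefore tends to zero there, so it is not constant on $\mathcal D$. Hence $\sum_ic_i$ is not constant, and Lemma 3.2 applies.

(2) Here $a_i=\alpha_i+\beta x_i$ and $w_ia_i=(N-k_ia_i)/2$. Put $v=\sum_ix_i(1-x_i)$, and note that $v\ge1-x_1$ and $f_i\partial_ix_i=x_i(1-x_i)$. Since $\sum_ik_ix_i=\nu+2\sum_{i<j}x_j$ and $\sum_i\alpha_ix_i\le\alpha_1$, formula (3.4) with $r=a$ gives
$$T\,L_c(ax)\ge(B-\nu\beta)/2+2\beta v=2\beta v.$$

Next take $r=a(1-x)$. Then
$$\sum_i(1-x_i)r_i\ge p-1-v,\qquad \sum_iw_ir_i\ge-\beta k_pv/2,\qquad\sum_if_i\partial_ir_i\ge-(\alpha_1+\beta)v.$$
For $i<j$ we have
$$r_i-r_j=(\alpha_i-\alpha_j)(1-x_j)+(x_i-x_j)\{\beta(1-x_i-x_j)-\alpha_i\}\ge-\alpha_1(x_i-x_j),$$
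so the last sum in (3.4) is at least $-(p-1)\alpha_1v$. Thus $T\,L_c(rx)\ge p-1-2\beta v/\varepsilon$.

It follows that $g=x\{1+\varepsilon(1-x)\}$ satisfies $T\,L_c(ag)\ge\varepsilon(p-1)$. The stated estimator has $b=a+\eta g$. Both $T\sum_ig_i^2/f_i$ and, by (3.4), $T\,L_c(g^2)$ are bounded. Hence (3.2) is at most $\{C\eta^2-4\eta\varepsilon(p-1)\}/T$.

By invariance we may take $\Sigma=I_p$. Then $E[1/T]\ge E[\lambda_{\min}(S)]/(mp+\mathrm{tr}\,\Theta\Theta^t)$ by independence and Jensen's inequality, which completes the proof. ∎

### 3.3 Proofs of Lemmas

**Proof of Lemma 3.1.** Up to a constant, the numerator in (1.2) is $(N-q)a_i^2-2Na_i$. Use $2a_i(b_i-a_i)=b_i^2-a_i^2-(b_i-a_i)^2$ and $c_i=N-N/a_i$. The increment of the numerator is then
$$(c_i-q)(b_i^2-a_i^2)+N(b_i-a_i)^2/a_i,$$
which gives (3.2). Formula (3.3) is immediate. Formula (3.4) follows from $\partial_ix_i=(1-x_i)/T$ and
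$$\frac{r_if_i-r_jf_j}{f_i-f_j}=r_i+\frac{f_j(r_i-r_j)}{f_i-f_j}.\qquad∎$$

**Proof of Lemma 3.2.** (1) We exhibit $h$ satisfying (3.5) for which $(a^2+\varepsilon h)^{1/2}-1$ is regular. Under either condition on $\sum_ic_i$, one of $h=\pm x$ will do, because $\sum_ix_i^2/f_i=1/T$.

If (G) fails, there are $i,j$ such that $\partial_iu_j-\partial_ju_i>0$ on a ball in $\mathcal D$. Take a nonzero smooth $\zeta$ with compact support in this ball, and put $\Omega=VT\zeta^2$. Define
$$h_i=V^{-1}(\partial_j+u_j)\Omega,\qquad h_j=-V^{-1}(\partial_i+u_i)\Omega,$$
with the other components zero. Since $L_ch=V^{-1}\sum_l(\partial_l+u_l)(Vh_l)$, we get
$$L_ch=(\partial_iu_j-\partial_ju_i)T\zeta^2 .$$
Also $|h|\le C|\zeta|$, so (3.5) holds. If $\phi$ is scale-free, choose instead a scale-free $\zeta$ whose support meets $\{T=1\}$ in a small compact set. Then $h$ is scale-free, and (3.5) holds by homogeneity.

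(2) By (G) and Euler's identity,
$$\partial_j\sum_ic_i=\sum_if_i\partial_i(c_j/f_j)+c_j/f_j=0.\qquad∎$$

**Proof of Lemma 3.3.** Since $\mathcal D$ is convex, (G) gives a function $\omega>0$ with $\partial_i\log(\omega/V)=u_i$. Then $L_ch=\omega^{-1}\sum_i\partial_i(\omega h_i)$.

Suppose that (3.3) is nonpositive a.e. Let $\chi$ be Lipschitz with compact support in $\mathcal D$. Multiplying by $\chi^2\omega$ and integrating by parts, we obtain
$$\int\chi^2\omega\sum_ih_i^2/f_i\le-8\int\chi\omega\sum_ih_i\partial_i\chi.$$
By the Cauchy-Schwarz inequality the left side is at most $64J(\chi)$, where
$$J(\chi)=\int\omega\sum_if_i(\partial_i\chi)^2.$$
To conclude that $h=0$, it suffices to find $\chi$ equal to one on any given compact set with $J(\chi)$ arbitrarily small.

We first bound $\omega$. The function $\omega_*=\omega/\prod_{i<j}(1-f_j/f_i)$ satisfies $f_i\partial_i\log\omega_*=w_i$. By (T), it is homogeneous of degree $1-p$. On $\{f_1=1\}$ the last assumption gives $\partial_i\log\omega_*\ge-C$ for $i\ge2$. Moving all $f_i$ linearly to $(1+f_i)/2$ therefore lowers $\log\omega_*$ by at most a constant. On the convex set $\mathcal D\cap\{f_1=1,\ f_p\ge1/2\}$, $\log\omega_*$ has bounded gradient and hence is bounded. Consequently
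$$\omega\le Cf_1^{1-p}\prod_{l<p}(1-f_{l+1}/f_l).$$

Use the coordinates $y_0=\log f_1\in\mathbb R$ and $y_l=\log(f_l/f_{l+1})>0$ for $1\le l<p$. Then $df=\prod_jf_j\,dy$, and $\partial/\partial y_0$ occurs only in $f_1\partial_1$. The product $\prod_{j\ne i}(f_j/f_1)$ is at most $f_{p-1}/f_1$ for every $i$, and at most $f_p/f_1$ for $i=1$. Thus
$$J(\chi)\le C\int\Big\{e^{-y_{p-1}}\Big(\frac{\partial\chi}{\partial y_0}\Big)^2+\sum_{l=1}^{p-1}(y_l\wedge1)\Big(\frac{\partial\chi}{\partial y_l}\Big)^2\Big\}e^{-y_1-\dots-y_{p-2}}\,dy.$$
For $\chi=\prod_l\chi_l(y_l)$ with $0\le\chi_l\le1$, the last integral is at most
$$\int\chi_0'^2+\int\chi_0^2\int(y\wedge1)\chi_{p-1}'^2+\int\chi_0^2\int\chi_{p-1}^2\sum_{l=1}^{p-2}\int(y\wedge1)\chi_l'^2 .$$
Each integral containing a derivative can be made arbitrarily small by a compactly supported cutoff equal to one on a prescribed compact interval. One uses a cutoff that is linear in $y$ near infinity and, for $l\ge1$, linear in $\log y$ near zero. Choose $\chi_0$ first, then $\chi_{p-1}$, and then the others. ∎

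## 4 The limit of improvement by a scalar shrinkage

We now allow any regular scalar modification of an estimator $\widehat\Theta^D$ satisfying (3.6). Condition (T) suggests defining $\hat s(F)$ by
$$\sum_{i=1}^p\frac{\alpha_i-1+\hat sf_i}{\alpha_i+\hat sf_i}=\frac{mp-2}{n+m}.\tag{4.1}$$
Put $\gamma=mp-2-N\sum_i(1-1/\alpha_i)$. By (3.6), $\gamma\ge2(p-1)>0$. The left side of (4.1) increases to $p$ as $\hat s\to\infty$, so there is a unique positive root. Write $\widehat\Theta^*=\widehat\Theta^D-\hat sX$. For the Efron-Morris estimator, (4.1) reduces to (2.3), and $\widehat\Theta^*=\widehat\Theta^{EB}$.

**Theorem 4.1** *Under (3.6), the following are equivalent.*

(i) *Some regular scalar modification of $\widehat\Theta^D$ $\widehat R$-dominates $\widehat\Theta^D$ and is quasi-admissible.*

(ii) *$\widehat\Theta^*$ is such a modification.*

(iii) $\gamma\alpha_1(\nu\alpha_1+2B)\le2NB$.

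*No regular scale-free scalar modification other than $\widehat\Theta^*$ is quasi-admissible. If $\alpha_1=\dots=\alpha_p$, the conditions are also equivalent to the following.*

(iv) *Some regular, scale-free, quasi-admissible scalar modification has risk nowhere larger than that of $\widehat\Theta^D$.*

**Corollary 4.1** *Condition (iii) takes the following forms.*

(1) *For the maximum likelihood estimator, $n\ge2(m-1)(p-1)+p-3$.*

(2) *For the Efron-Morris estimator, $n\ge2p^2-p-3$.*

(3) *For the Stein estimator, $2(n-3p+5)\sum_{i=2}^pk_i^{-1}\ge p-1$. This holds if $n\ge6p-7$ and fails if $n<5p-5$.*

**Proof.** Substitute into (iii) the following values.

| Estimator | $\alpha_1$ | $\gamma$ | $B$ |
|---|---|---|---|
| Maximum likelihood | $1$ | $mp-2$ | $\gamma$ |
| Efron-Morris | $N/k_p$ | $p^2+p-2$ | $\alpha_1\gamma$ |
| Stein | $N/\nu$ | $2(p-1)$ | $2N\sum_{i\ge2}k_i^{-1}$ |

For the last assertion, the harmonic mean of $k_2,\dots,k_p$ lies between $\nu+2$ and $\nu+p$. ∎

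Table 1: The smallest $n$ satisfying (iii).

| $p$ | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|
| Efron-Morris | 3 | 12 | 25 | 42 | 187 |
| Stein | 5 | 11 | 17 | 23 | 53 |

**Remark 4.1** The risk estimate of the Stein estimator is at most that of the Efron-Morris estimator; see the bound on $\widehat\Delta_{1\cdot1}$, with $\varepsilon=0$, in the proof of Theorem 4.1 of Tsukuma and Kubokawa (2005). Hence, for $6p-7\le n<2p^2-p-3$, the Efron-Morris estimator is $\widehat R$-dominated by a regular quasi-admissible estimator, but no such estimator is a scalar modification of it. We do not claim that $\widehat\Theta^*$ dominates $\widehat\Theta^M$.

To prove the theorem, we need the risk estimate of a scalar modification that satisfies (G). Put $b_i=\alpha_i+sf_i$, $\rho_i(t)=1/\alpha_i-1/(\alpha_i+t)$ and
$$P=\sum_i\rho_i(sf_i),\quad A=\sum_i\frac{f_i}{b_i^2},\quad\bar b=\frac1A\sum_i\frac{f_i}{b_i},\quad U=\sum_{i<j}\frac{f_j(\alpha_i-\alpha_j)}{f_i-f_j}\ge0 .$$
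Thus $\bar b$ is a weighted mean of the $b_i$. The companion of the modified estimator satisfies
$$\sum_ic_i=mp-2-\gamma+NP.\tag{4.2}$$
Let $\widehat\Delta$ be its risk estimate minus that of $\widehat\Theta^D$, and let $\mathcal E=\sum_if_i\partial_i$.

**Lemma 4.1** *A regular scalar modification satisfies (G) if and only if $\mu=b_i^2\partial_is$ does not depend on $i$. This is the case whenever $P$ is constant. Under (G),*
$$\widehat\Delta=s\{(n-p-1)sT+4(\bar b-\alpha_1)-2B-4U\}-4\bar b\,\mathcal EP/A.\tag{4.3}$$

**Proof.** For $j\ne i$ we have $\partial_j(c_i/f_i)=N\partial_js/b_i^2$, which gives the first assertion. The second follows from $\partial_iP=s/b_i^2+A\,\partial_is$.

Direct calculation gives
$$\mathrm{div}(b^2-\alpha^2)=2\sum_ib_if_i\partial_is+2s\sum_i(p-i+1)\alpha_i+2sU+(p+1)s^2T.$$
Inserting this into (1.2), we find
$$\widehat\Delta=(n-p-1)s^2T-2s(B+2\alpha_1)-4sU-4\sum_ib_if_i\partial_is .$$
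Under (G), $\mathcal EP=sA+\mu A^2$ and $\sum_ib_if_i\partial_is=\mu A\bar b$. Eliminating $\mu$ yields (4.3). ∎

**Proof of Theorem 4.1.** Put $\tau=2B/\nu$. Condition (iii) says that $\gamma/N\le\rho_1(\tau)$, and (4.1) says that $P=\gamma/N$. The uniqueness assertion follows from Lemma 3.2 and (4.2). Define $t_*$ by $\rho_1(t_*)=\gamma/N$, with $t_*=\infty$ if $\gamma/N\ge1/\alpha_1$. Then (iii) is equivalent to $t_*\le\tau$.

We first show that (iii) implies (ii). On $[0,\infty)$ we have $\rho_i\ge\rho_1$, and $\rho_1$ is increasing and subadditive. Hence $\gamma/N=\sum_i\rho_i(\hat sf_i)\ge\rho_1(\hat sT)$, that is,
$$\hat sT\le t_*.\tag{4.4}$$
The root is smooth by the implicit function theorem, and $f_i|\partial_i\hat s|=\hat sf_i/(b_i^2A)\le\hat s$. So $\widehat\Theta^*$ is regular whenever $t_*<\infty$. Its companion satisfies (G) and (T), and
$$c_i=N(1-1/\alpha_i)+N\rho_i(\hat sf_i)\le m+p-2i-1+Nt_*f_i/f_1 .$$
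By Lemma 3.3 and Theorem 3.1, $\widehat\Theta^*$ is quasi-admissible. Finally, $\bar b\le b_1<\alpha_1+\hat sT$, so (4.3) and (4.4) give
$$\widehat\Delta<\hat s(\nu\hat sT-2B)\le\hat s\nu(t_*-\tau)\le0.$$
This proves (ii), and (ii) clearly implies (i).

We next show that (i) implies (iii). By Lemma 3.2 and (4.2), the modification in (i) satisfies (G) and $\sup P\ge\gamma/N$. It is therefore enough to prove that (G) and $\widehat\Delta\le0$ force $P\le\rho_1(\tau)$ on $\mathcal D$. Suppose instead that $P_0=P(F^0)>\rho_1(\tau)$ at some $F^0$. Then $\sigma=s(F^0)>0$. We shall carry the value $P_0$ to a point where $F$ is nearly of rank one, and derive a contradiction there.

As $z$ decreases from one, set $f_i(z)=z^{i-1}f_i^0$ for $i\ge2$, and determine $f_1(z)$ from $\sum_i\rho_i(\sigma f_i(z))=P_0$. Then $f_1(z)$ increases, so the path stays in $\mathcal D$. It continues for all $z>0$ unless $f_1(z)\to\infty$. With $\sigma(z)=s(F(z))$, Lemma 4.1 and the definition of the path give
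$$\sigma'(z)=\mu\sum_i\frac{f_i'(z)}{\{\alpha_i+\sigma(z)f_i(z)\}^2},\qquad\sum_i\frac{f_i'(z)}{\{\alpha_i+\sigma f_i(z)\}^2}=0 .$$
Thus $|\sigma'(z)|\le C|\sigma(z)-\sigma|$ on compact intervals, and Gronwall's inequality yields $\sigma(z)\equiv\sigma$. Since $sf_1$ is bounded, $f_1(z)$ cannot diverge. We conclude that for every $z\in(0,1)$ the cone
$$\mathcal D_z=\{F\in\mathcal D:f_{i+1}<zf_i\text{ for all }i<p\}$$
contains a point with $P=P_0$.

Consider the points of $\mathcal D_z$ at which $P\ge P_0$, and put $t=sf_1$. Uniformly over these points, as $z\to0$,
$$P=\rho_1(t)+O(z),\quad sT=t+O(z),\quad\bar b=\alpha_1+t+O(z),\quad U=O(z).\tag{4.5}$$
Choose $t_0>\tau$ with $\rho_1(t_0)<P_0$, and fix $z$ small. At these points $t\ge t_0$, and the braces in (4.3) equal $\nu(t-\tau)+O(z)\ge\nu(t_0-\tau)/2$. Since $\widehat\Delta\le0$, $sA\ge t/b_1^2$ and $\bar b\le b_1$, we obtain
$$\mathcal EP\ge\frac{\nu(t_0-\tau)t_0}{8\sup b_1^3}>0 .$$
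Now follow the ray from a point of $\mathcal D_z$ with $P=P_0$ out to infinity. Along it, $P$ stays at least $P_0$ and grows at least linearly in $\log T$. This contradicts $P<\sum_i1/\alpha_i$, and (iii) follows.

It remains to treat (iv), which follows from (ii). Conversely, assume (iv) and $\alpha_1=\dots=\alpha_p$. The estimator must be $\widehat\Theta^*$. Since $\hat sf_1$ is bounded, letting $f_2/f_1\to0$ in (4.1) shows that $t_*<\infty$ and $\hat sf_1\to t_*$. Now $U=0$. By (4.3), $T\widehat\Delta$ is bounded and tends to $\nu t_*(t_*-\tau)$ as $f_2/f_1\to0$.

Take $\Sigma=I_p$, and let $\Theta$ have the single nonzero entry $\Theta_{11}=\xi^{1/2}$. With $X-\Theta$ and $S$ fixed, $f_2/f_1\to0$ and $\xi/T\to1/(S^{-1})_{11}$ as $\xi\to\infty$. Moreover, $\xi/T\le\xi\,\mathrm{tr}\,S/\mathrm{tr}\,X^tX$ is bounded in $L^2$, because $\mathrm{tr}\,X^tX\sim\chi^2_{mp}(\xi)$ and $mp\ge8$. Therefore
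$$\lim_{\xi\to\infty}\xi\,E[\widehat\Delta]=(n-p+1)\,\nu t_*(t_*-\tau).$$
Condition (iv) forces $t_*\le\tau$, which is (iii). ∎

## 5 Admissibility among scale-free estimators

By Theorem 3.2, the usual modified estimators are inadmissible even within the regular scale-free class. Averaging over $\lambda$ as in (2.4) gives an estimator that is admissible in this class. We have not tried to optimize the condition on $n$.

**Theorem 5.1** *Let $n\ge(p+1)(6p-1)$.*

(1) *$\widehat\Theta^{HB}$ is regular and $\widehat R$-dominates $\widehat\Theta^{EM}$. In particular, it is minimax.*

(2) *If also $m>2p$, no other regular scale-free estimator of the form (1.1) has risk nowhere larger than that of $\widehat\Theta^{HB}$.*

**Proof.** The assumption on $n$ means that $K\ge3p(p+1)$, so $K>6H$.

(1) In this part, expectations refer to (2.2). Put
$$y_i=(1+\lambda f_i)^{-1},\qquad z_i=\lambda y_i,\qquad Y_i=E[y_i],\qquad e_{ij}=E[\lambda y_iy_j].$$
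Integration by parts in $\log\lambda$ gives
$$K\sum_j(1-Y_j)=H,\qquad e_{ii}=K\sum_j\mathrm{Cov}(z_i,1-y_j).\tag{5.1}$$
Hence $5/6<Y_i<1$. Also $f_j\partial_jY_i=-\delta_{ij}E[y_i(1-y_i)]+K\,\mathrm{Cov}(y_i,y_j)$ is bounded, so the estimator is regular.

By (3.2), the difference of the two risk estimates is a positive multiple of
$$K\sum_i\frac{(1-Y_i)^2}{f_iY_i^2}-\mathrm{div}(Y^{-2}).\tag{5.2}$$
Since $1-Y_i=f_iE[z_i]\le f_iE[z_p]$, the first term is at most $(36/25)H\,E[z_p]$.

Increasing functions of $\lambda$ have nonnegative covariance. So (5.1) shows that $-\partial_iY_i=e_{ii}-K\,\mathrm{Cov}(z_i,1-y_i)\ge0$. Using also $Y_j-Y_i=(f_i-f_j)e_{ij}$ and $Y_i<1$, we get
$$\mathrm{div}(Y^{-2})\ge\sum_{i,j}(1+\delta_{ij})e_{ij}-2K\sum_i\mathrm{Cov}(z_i,1-y_i).$$
The function $z_p-z_i=(f_i-f_p)z_iz_p$ is nondecreasing in $\lambda$. Therefore
$$K\sum_i\mathrm{Cov}(z_i,1-y_i)\le e_{pp}\le E[z_p].$$
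Further, $e_{ij}\ge E[z_p\{1-(1-y_i)-(1-y_j)\}]$, and (5.1) gives $K\,E[z_p\sum_j(1-y_j)]\le(H+1)E[z_p]$. Combining these bounds with $H+1=p(p+1)/2$, we obtain
$$\mathrm{div}(Y^{-2})\ge\{2H-p(p+1)^2/K\}E[z_p]\ge\tfrac32H\,E[z_p],$$
where the last step uses $(p+1)/3\le H/2$. Thus (5.2) is negative.

(2) We use the method of Blyth (1951). Let $\phi$ be the shrinkage function of $\widehat\Theta^{HB}$, with $a=1+\phi$ and companion $c$. Let $\phi'=b-1$ be a regular scale-free estimator whose risk is nowhere larger. Put $h=b^2-a^2$ and $\widehat\Delta=\widehat R(\phi')-\widehat R(\phi)$.

Take $\Sigma=I_p$ and average over $\Theta\sim\mathcal N_{m\times p}(0,I_m\otimes(\Xi^{-1}-I_p))$, where $0<\Xi<I_p$. Then $X^tX\sim\mathcal W_p(m,\Xi^{-1})$ and $E_\Xi[\widehat\Delta]\le0$. Since $\widehat\Delta$ is homogeneous of degree $-1$, this inequality extends to all $\Xi>0$. Up to a constant independent of $\Xi$, the density of $F$ is (James, 1964)
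$$|\Xi|^{m/2}\,V\,|F|^{q/2}\int_{O(p)}|I_p+\Xi OFO^t|^{-N/2}dO .$$

Put $\Xi=I_p+M$ and integrate over $M>0$ with the weight $|\Xi|^{-m/2}|M|^{(q-p-1)/2-\eta}$, where $\eta>0$ is small. The matrix beta integral converges because $q>p-1$, and it gives
$$\int_{\mathcal D}\widehat\Delta\;V|F|^\eta|I_p+F|^{-K-\eta}df\le0.$$
Integrating along rays, we can write this as $\int_{\mathcal S}\widehat\Delta\,\omega_\eta\,df\le0$, where $\mathcal S=\mathcal D\cap\{1<T<e\}$ and
$$\omega_\eta=V|F|^\eta W_\eta,\qquad W_\eta=\int_0^\infty\lambda^{H+p\eta-1}|I_p+\lambda F|^{-K-\eta}d\lambda .$$
Since $|I_p+\lambda F|\ge1+\lambda T$ and $K>6H$, the function $W_\eta$ is bounded above and away from zero on $\mathcal S$, uniformly for small $\eta\ge0$. In particular $|\widehat\Delta|\omega_\eta$ is integrable for $\eta>0$, which justifies the changes in the order of integration.

Define $c^\eta$ by $q-c_i^\eta=2f_i\partial_i\log(\omega_\eta/V)$. Explicitly,
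$$c_i^\eta=N-2(K+\eta)E_\eta[(1+\lambda f_i)^{-1}],$$
where $E_\eta$ refers to the normalized integrand of $W_\eta$. At $\eta=0$ this is $c$. The same bound on $|I_p+\lambda F|$ permits differentiation in $\eta$ under the integral and gives $|c^\eta-c|\le C\eta$ on $\mathcal S$.

The field $\omega_\eta h$ vanishes on the boundary of $\mathcal D$. It is homogeneous of degree $1-p$, so its fluxes through $T=1$ and $T=e$ cancel. Hence $\int_{\mathcal S}\omega_\eta L_{c^\eta}h=0$, and (3.2) yields
$$\int_{\mathcal S}\omega_\eta\sum_i\frac{N(b_i-a_i)^2}{a_if_i}\le\int_{\mathcal S}\omega_\eta\sum_i\frac{(c_i^\eta-c_i)h_i}{f_i}.$$
Since $|h_i|\le C|b_i-a_i|$ and $\omega_\eta\le Cf_p^\eta$, the Cauchy-Schwarz inequality gives
$$\int_{\mathcal S}\omega_\eta\sum_i\frac{(b_i-a_i)^2}{f_i}\le C\eta^2\int_{\mathcal S}f_p^{\eta-1}df\le C\eta,$$
with $C$ independent of $\eta$. Letting $\eta\to0$ and applying Fatou's lemma, we find that $b=a$ on $\mathcal S$. By homogeneity, $b=a$ on $\mathcal D$. ∎
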